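# Reweighted proximal regression: minimizing non-differentiable losses with the fewest least-squares fits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many learning procedures minimize a loss by repeatedly solving least-squares problems with modified targets and weights. This paper determines how many such fits a convex Lipschitz loss requires, when the bound may depend neither on the sample size nor on the dimension of the model. We give each observation its own proximal step, whose inverse serves as a regression weight. After $T$ fits, the excess risk is $O(1/T^2)$ over any convex class and $O(1/T)$ over an arbitrary class. The best rates previously known were $O(1/T)$ and $O(1/\sqrt T)$. We prove that the new rates are optimal among deterministic procedures, and that the old ones are optimal when weights are not allowed. In particular, this answers, for deterministic methods, an open question of Thekumparampil et al. (2020) on the number of projections needed in non-smooth optimization.

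## 1 Introduction

Nearly every family of predictors comes with a least-squares solver. Other losses are therefore often minimized by calling this solver several times on modified data. Gradient boosting changes the targets (Friedman, 2001). Iteratively reweighted least squares, LogitBoost (Friedman et al., 2000) and XGBoost (Chen and Guestrin, 2016) also change the weights. The main cost of these procedures is the number of fits, and this number is poorly understood for non-differentiable losses such as the absolute, pinball and hinge losses.

Earlier work falls into two groups. The first uses no weights, so that a fit over a convex class is a Euclidean projection. The subgradient method reaches accuracy $\varepsilon$ with $O(\varepsilon^{-2})$ projections, and smoothing reduces this to $O(\varepsilon^{-1})$ (Nesterov, 2005; Thekumparampil et al., 2020). The latter authors ask whether this count can be lowered, and list the corresponding lower bound as an open problem. Without convexity of the class, one can fall back on linear optimization, at the price of $\Theta(\varepsilon^{-2})$ calls (Lan, 2013; Thekumparampil et al., 2020).

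The second group uses weights and concerns linear models. Interior point methods solve $\tilde O(\sqrt d)$ weighted problems in dimension $d$ (Lee and Sidford, 2014). For $\ell_1$ regression on $n$ observations, Ene and Vladu (2019) reach relative accuracy $\varepsilon$ with $\tilde O(n^{1/3}\varepsilon^{-2/3}+\varepsilon^{-2})$ of them. Higher-order acceleration gives the exponent $4/5$ for $\ell_1$-regularized support vector machines (Bullins and Peng, 2019) and $2/3$ for $\ell_\infty$ regression (Carmon et al., 2020). Each of these gains over $1/\varepsilon$ comes with a factor that grows with the size of the problem. To our knowledge, it was not known whether weights help when no such factor is allowed.

We show that they square the rate. Our question is suggested by proximal boosting (Fouillen, Boyer and Sangnier, 2018). That method regresses on the proximal direction of the loss instead of a subgradient and, following Grubb and Bagnell (2011), feeds accumulated errors back into the targets. It uses one proximal step for the whole sample. Our method for convex classes can be read as giving each observation its own step, with the fit reweighted accordingly. Our main contribution is a rule for choosing these steps.

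Section 2 states the problem and Section 3 describes the algorithms. Their convergence rates are given in Section 4, and matching lower bounds in Section 5. Table 1 gathers the results.

| Class | Unweighted fits | Weighted fits |
|---|---|---|
| Convex | $T^{-1}$ | $T^{-2}$ |
| Arbitrary | $T^{-1/2}$ | $T^{-1}$ |

*Table 1: Optimal worst-case excess risk after $T$ fits, up to universal constants. The upper bounds in the first column are known rates.*

## 2 Problem and notation

Let $(X_i,Y_i)_{1\le i\le n}$ be a sample, $\ell$ a loss and $\mathcal F$ a class of real-valued functions. We wish to compete with the best function of $\mathcal F$ for the empirical risk
$$C(f)=\frac1n\sum_{i=1}^n\ell(Y_i,f(X_i)).$$
The following assumption is made throughout.

**(A)** The functions of $\mathcal F$ take values in a known interval of length $D$, and their vectors of predictions on the sample form a closed set. Each $\ell(Y_i,\cdot)$ is convex and $G$-Lipschitz on this interval.

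The class is accessible only through *fits*. Given weights $W\in\mathbb R_+^n$ and targets $Z\in\mathbb R^n$, a fit returns some
$$g\in\operatorname*{arg\,min}_{f\in\mathcal F}\ \sum_{i=1}^nW_i\,(f(X_i)-Z_i)^2. \tag{1}$$
It is *unweighted* if all the $W_i$ are equal. A *procedure with $T$ fits* chooses each query from the previous answers, receives $g_1,\dots,g_T$, and returns a linear combination $f_T$ of these functions. Its excess risk is $C(f_T)-\min_{\mathcal F}C$.

A small example shows the difficulty. Take the absolute loss and a small $p>0$. Suppose that one predictor has residual $1$ on a fraction $p$ of the sample and $0$ elsewhere, while another has residuals $p\pm\sqrt{p(1-p)}$ in equal proportions. The two sets of residuals have the same mean and variance, so least squares ranks them equally. Yet their risks are $p$ and about $\sqrt p$. Section 5 builds on this example to obtain a lower bound against adaptively chosen weights and targets.

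We write $\operatorname{clip}(x)=\max(-1,\min(1,x))$ and $\operatorname{prox}_h(x)=\arg\min_u\{h(u)+\frac12(u-x)^2\}$. The proximal direction of the absolute loss with step $\lambda$ is
$$\frac1\lambda\big(x-\operatorname{prox}_{\lambda|\cdot|}(x)\big)=\operatorname{clip}(x/\lambda). \tag{2}$$

## 3 Algorithms

After rescaling, we may assume that the interval in (A) is $[0,1]$ and that $G=1$. Excess risks are then measured in units of $GD$.

### 3.1 From a general loss to the absolute loss

Let $\ell_i'$ be the right derivative of $\ell(Y_i,\cdot)$. Let $\mu_i$ be the probability measure on $[0,1]$ such that $\mu_i([0,u])=(1+\ell_i'(u))/2$ for $u\in[0,1)$. Then, for a constant $c_i$,
$$\ell(Y_i,u)=c_i+\int|u-k|\,\mu_i(dk),\qquad u\in[0,1], \tag{3}$$
because both sides are Lipschitz and have the same right derivative. Every loss is thus an absolute loss with a random pseudo-label $k$. For the absolute, pinball and hinge losses, $\mu_i$ has at most three atoms (Appendix C).

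It is now enough to design a *scalar rule* for a single pseudo-label. At round $t$, the rule proposes a weight $w_t>0$ and a target $z_t$ for the residual, and then observes the actual residual $u_t$. It comes with coefficients $a_t>0$, and it remembers
$$A_t=\sum_{\tau\le t}a_\tau,\qquad U_t=\sum_{\tau\le t}a_\tau u_\tau,\qquad V_t=\sum_{\tau\le t}a_\tau v_\tau,\quad\text{where } v_\tau=w_\tau(u_\tau-z_\tau).$$
Here $U_t/A_t$ is the residual of the aggregated model, and $V_t$ accumulates the fitting errors. Algorithm 1 runs one copy of the rule for each pair $(i,k)$.

> **Algorithm 1** (Reweighted proximal regression)
>
> For $t=1,\dots,T$:
>
> 1. For each $(i,k)$, obtain $w_t(i,k)$ and $z_t(i,k)$ from the rule.
> 2. Set $W_{t,i}=\int w_t(i,k)\,\mu_i(dk)$ and $Z_{t,i}=W_{t,i}^{-1}\int w_t(i,k)\,(k+z_t(i,k))\,\mu_i(dk)$.
> 3. Compute the fit $g_t$ with weights $W_t$ and targets $Z_t$.
> 4. Give the residual $u_t(i,k)=g_t(X_i)-k$ to the copy $(i,k)$.
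>
> Return $f_T=A_T^{-1}\sum_{t\le T}a_tg_t$.

Up to an additive constant, the criterion minimized in step 3 is
$$\sum_{i=1}^n\int w_t(i,k)\,\big(f(X_i)-k-z_t(i,k)\big)^2\mu_i(dk). \tag{4}$$

### 3.2 A rule for convex classes

For a candidate residual $r\in[-1,1]$, a candidate slope $s\in[-1,1]$ and a weight $w>0$, define
$$\Gamma(r,s)=|r|-rs,\qquad \rho(r,s,w)=\frac w2\,(|r|-r^2)+\frac{1-s^2}{2w}.$$
Both functions are non-negative, and $\Gamma(r,s)=0$ exactly when $s$ is a subgradient of $|\cdot|$ at $r$. Let
$$H_t(r,s,w)=V_{t-1}r+U_{t-1}s-A_{t-1}|r|-a_t\Gamma(r,s)+a_t\rho(r,s,w).$$

> **Rule 1.** Take $a_t=t(t+1)$ and $M_t=2A_t/a_t=2(t+2)/3$. At round $t$:
>
> 1. Let $w_t$ be the smallest minimizer of $w\mapsto\max_{(r,s)\in[-1,1]^2}H_t(r,s,w)$ over $[1/M_t,M_t]$.
> 2. Let $(r_t,s_t)$ maximize $H_t(\cdot,\cdot,w_t)$ over $[-1,1]^2$.
> 3. Set $z_t=r_t-s_t/w_t$.

The optimality condition in $s$ shows the link with proximal boosting. It reads
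$$s_t=\operatorname{clip}\!\left(\frac1{\lambda_t}\cdot\frac{U_{t-1}+a_tr_t}{A_t}\right),\qquad\lambda_t=\frac{a_t}{A_tw_t}.$$
By (2), $s_t$ is the proximal direction at the anticipated residual of the next aggregated model, with a step inversely proportional to the weight. Similarly, $r_t$ is obtained by soft-thresholding the accumulated fitting error $V_{t-1}+a_ts_t$, then rescaling and clipping it.

### 3.3 A rule for arbitrary classes

Over a non-convex class, such as trees of a given depth, a fit need not satisfy the first-order optimality condition on which the analysis of Rule 1 relies. We then replace the clipping in (2) by its entropic counterpart, the hyperbolic tangent.

> **Rule 2.** Take $a_t=1$. At round $t$, set
> $$s_t=\tanh(2U_{t-1}/5),\qquad w_t=1-s_t^2,\qquad z_t=-s_t/w_t.$$

These weights have the same form as those of LogitBoost (Friedman et al., 2000). Their purpose here is to make each quadratic a minorant of the absolute loss.

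## 4 Convergence results

The first result shows that, with weights, a non-differentiable loss can be minimized at the rate usually associated with smooth ones. It follows from an inequality for the scalar rule, proved in Appendix A.

**Theorem 1.** *Assume (A) and that $\mathcal F$ is convex. For every $T\ge1$, Algorithm 1 with Rule 1 returns $f_T\in\mathcal F$ such that*
$$C(f_T)-\min_{\mathcal F}C\le\frac{21\,GD}{2(T+1)(T+2)}.$$

*Proof.* Let $f\in\mathcal F$. Apply Theorem 7 (Appendix A) to the copy $(i,k)$ with $r=f(X_i)-k\in[-1,1]$, noting that $U_T/A_T=f_T(X_i)-k$. Integrate with respect to $\mu_i$ and average over $i$. By (3),
$$C(f_T)-C(f)\le\frac{21}{2(T+1)(T+2)}+\sum_{t=1}^T\frac{a_t}{A_T}\,\delta_t,$$
where
$$\delta_t=\frac1n\sum_{i=1}^nW_{t,i}\,(g_t(X_i)-Z_{t,i})\,(g_t(X_i)-f(X_i)).$$
Since $\mathcal F$ is convex, first-order optimality in (1) gives $\delta_t\le0$. ∎

For instance, the accuracy $GD/\sqrt n$, which is typical of the statistical error, is reached with $O(n^{1/4})$ fits. Smoothing requires $O(\sqrt n)$.

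The second result needs no structure on the class.

**Theorem 2.** *Assume (A). For every $T\ge1$, Algorithm 1 with Rule 2 returns an average $f_T$ of $T$ functions of $\mathcal F$ such that*
$$C(f_T)-\min_{\mathcal F}C\le\frac{7\,GD}{4T}.$$

*Proof.* Proceed as above with Theorem 8 (Appendix A). This gives $C(f_T)-C(f)\le\frac7{4T}+\frac1T\sum_t\delta_t'$, where $2n\delta_t'$ is the value of (4) at $g_t$ minus its value at $f$. Since $g_t$ minimizes (4), $\delta'_t\le0$. ∎

Freezing the weights recovers the known rates. We record this so that Table 1 is self-contained.

**Proposition 3.** *Assume (A). With $T$ unweighted fits, one can achieve excess risk at most $5GD/(8T)$ if $\mathcal F$ is convex, and at most $GD/\sqrt T$ in general.*

*Proof.* Repeat the two proofs above with the unweighted variants in Theorems 7 and 8. ∎

**Remark 4.1.** Inexact fits enter the bounds only through averages of the $\delta_t$ or $\delta_t'$, so their errors do not accumulate.

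**Remark 4.2.** Theorem 7 does not require the residuals $u_t$ to be bounded. For the absolute loss, one may therefore take $k=Y_i$ and an unbounded convex class, such as a linear space. Theorem 1 then holds against every $f\in\mathcal F$ with $\max_i|f(X_i)-Y_i|\le D$.

## 5 Lower bounds

None of the four rates can be improved, even for the absolute loss.

**Theorem 4.** *Fix a cell of Table 1 and denote its entry by $\varphi(T)$. For all $T\ge1$ and $D>0$, there are a finite sample and an interval of length $D$ with the following property for the absolute loss. For every deterministic procedure with $T$ fits of the given type, there are a class of the given type satisfying (A), and exact answers to the queries, such that*
$$C(f_T)-\min_{\mathcal F}C\ge\frac{D\,\varphi(T)}{256}.$$

*Proof.* Apply Propositions 11, 12, 14 and 15 (Appendix B) and rescale the labels and the classes. The first two use intervals of length $4$, and the last two use intervals of length $2$. ∎

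For convex classes, the construction is a chain of which each fit uncovers one link. This follows the resisting oracles of Nemirovski and Yudin (1983) and the lower bounds for proximal oracles of Woodworth and Srebro (2016). The unweighted case is a direct adaptation of that technique. In the weighted case, the links must also be hidden from the weights. Each one is placed on a fraction of order $T^{-2}$ of the sample, chosen after the query is known. For arbitrary classes, we combine the example of Section 2 with the sparsity argument used for conditional gradient methods (Jaggi, 2013; Lan, 2013).

**Remark 5.1.** Theorem 4 also covers procedures that return any member of $\mathcal F$, however it is computed, with $T+1$ in place of $T$. Indeed, one more unweighted fit with that member as target returns it.

Moreover, in Proposition 11 the objective is $n^{-1/2}$-Lipschitz for the Euclidean norm, and the feasible set has diameter at most $4\sqrt n$. Hence a deterministic method needs $\Omega(G_2D_2/\varepsilon)$ projections to find a feasible $\varepsilon$-minimizer of a $G_2$-Lipschitz convex function over a convex set of diameter $D_2$, even when the function is entirely known. This matches the upper bound of Thekumparampil et al. (2020).

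## 6 Conclusion

Giving each observation its own proximal step reduces the number of least-squares fits needed for a convex Lipschitz loss from $\varepsilon^{-1}$ to $\varepsilon^{-1/2}$ over convex classes, and from $\varepsilon^{-2}$ to $\varepsilon^{-1}$ over arbitrary classes. All four counts are optimal up to constants.

The lower bounds concern deterministic procedures and samples that are large compared with $T$. We have not proved them for randomized procedures, and we have not evaluated the algorithms numerically. Vector-valued predictions, for which the weights would become matrices, are a natural next step.

## A Analysis of the scalar rules

### A.1 Setting

We consider one copy of a rule, facing an arbitrary sequence of residuals. Rule 1 is analyzed with any parameters such that
$$0=a_0<a_1\le a_2\le\cdots,\qquad1\le M_1\le M_2\le\cdots,\qquad M_t\le2A_t/a_t. \tag{5}$$
All maxima below are over $(r,s)\in[-1,1]^2$. Let $S_t=\sum_{\tau\le t}a_\tau u_\tau v_\tau$ and define
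$$R_t(r,s)=V_tr+U_ts-A_t|r|-S_t,\qquad\rho_t(r,s)=\min_{w\in[1/M_t,M_t]}\rho(r,s,w).$$
The potential is $\Phi_t=\max\,(R_t+a_t\rho_t)$, with $\Phi_0=0$.

Potentials of this kind come from dual extrapolation (Nesterov, 2007), and regularizers that couple primal and dual variables come from Sherman (2017). The particular feature of $\rho_t$ is that it nearly vanishes wherever $\Gamma$ does. Its coefficient can then grow quickly, with the growth paid for by $\Gamma$, much as in the self-bounding argument of Zimmert and Seldin (2021).

### A.2 The rule for convex classes

**Lemma 5.** *Under (5), for every $t\ge1$ and every $u_t\in\mathbb R$,*
$$\Phi_t\le\Phi_{t-1}+\max\big((a_t-a_{t-1})\rho_t-a_t\Gamma\big).$$

*Proof.* Expanding the definition of $H_t$ gives
$$H_t(r,s,w)=V_{t-1}r+U_{t-1}s-\Big(A_t-\frac{a_tw}2\Big)|r|-\frac{a_t}{2w}(wr-s)^2+\frac{a_t}{2w}. \tag{6}$$
For $w\le M_t$ we have $A_t-a_tw/2\ge0$, so $H_t$ is concave in $(r,s)$. By its definition, it is also convex in $w$.

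Fix $(r,s)$ and let $d=w_t(r-r_t)-(s-s_t)$. Parametrize the segment from $(r_t,s_t)$ to $(r,s)$ by $[0,1]$. By (6), the restriction of $H_t(\cdot,\cdot,w_t)$ to this segment is strongly concave with modulus $a_td^2/w_t$. It is maximal at $0$, so
$$H_t(r,s,w_t)\le H_t(r_t,s_t,w_t)-\frac{a_td^2}{2w_t}. \tag{7}$$
In particular, $z_t$ does not depend on the choice of the maximizer.

Since $w_tu_t-v_t=w_tz_t=w_tr_t-s_t$, we have $w_t(u_t-r)-(v_t-s)=-d$. The inequality $-4w\alpha\beta\le(w\alpha-\beta)^2$ then yields
$$-(u_t-r)(v_t-s)\le\frac{d^2}{4w_t}. \tag{8}$$

Next, $R_t-R_{t-1}=-a_t\Gamma(r,s)-a_t(u_t-r)(v_t-s)$. Together with (7) and (8), this gives
$$\begin{aligned}R_t(r,s)+a_t\rho_t(r,s)&\le H_t(r,s,w_t)-S_{t-1}-a_t(u_t-r)(v_t-s)\\&\le H_t(r_t,s_t,w_t)-S_{t-1}.\end{aligned}$$

By construction, $H_t(r_t,s_t,w_t)=\min_w\max_{r,s}H_t$. The function $H_t$ is continuous and concave-convex on a product of compact convex sets, so the minimum and the maximum can be exchanged (Sion, 1958). Therefore
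$$\Phi_t\le\max\big(R_{t-1}-a_t\Gamma+a_t\rho_t\big).$$
The claim follows because $a_0=0$ and $\rho_t\le\rho_{t-1}$ for $t\ge2$. ∎

**Lemma 6.** *On $[-1,1]^2$, $\rho_t\le\sqrt{2\Gamma}+\frac1{2M_t}$.*

*Proof.* Let $P=|r|-r^2$ and $Q=1-s^2$. Both lie in $[0,1]$, and
$$PQ\le2|r|(1-|s|)\le2\Gamma(r,s).$$
If $Q\ge M_t^2P$, the choice $w=M_t$ gives $\rho\le\frac12\sqrt{PQ}+\frac1{2M_t}$. If $P\ge M_t^2Q$, the choice $w=1/M_t$ gives the same bound. Otherwise $w=\sqrt{Q/P}$ is admissible and gives $\rho=\sqrt{PQ}$. ∎

**Theorem 7.** *For all $u_1,\dots,u_T\in\mathbb R$ and $r\in[-1,1]$, Rule 1 satisfies*
$$\Big|\frac{U_T}{A_T}\Big|\le|r|+\sum_{t=1}^T\frac{a_t}{A_T}\,v_t(u_t-r)+\frac{21}{2(T+1)(T+2)}.$$
*For the unweighted variant $a_t=M_t=1$, the same holds with last term $5/(8T)$.*

*Proof.* Taking $s=\operatorname{sign}(U_T)$ and using $\rho_T\ge0$, we obtain
$$|U_T|-A_T|r|-\sum_{t=1}^Ta_tv_t(u_t-r)=R_T(r,s)\le\Phi_T.$$
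For $a_t=t(t+1)$, we have $a_t-a_{t-1}=2t$. Lemmas 5 and 6 give
$$\Phi_t-\Phi_{t-1}\le\sup_{\gamma\ge0}\big(2t\sqrt{2\gamma}-t(t+1)\gamma\big)+\frac t{M_t}=\frac{2t}{t+1}+\frac{3t}{2(t+2)}\le\frac72.$$
Thus $\Phi_T\le7T/2$. It remains to divide by $A_T=T(T+1)(T+2)/3$.

For $a_t=M_t=1$, Lemma 5 gives $\Phi_1\le\max\rho_1=5/8$ and $\Phi_t\le\Phi_{t-1}$ for $t\ge2$, while $A_T=T$. ∎

### A.3 The rule for arbitrary classes

Let $q_t(u)=s_tu+\frac{w_t}2u^2$. Since $z_t=-s_t/w_t$, this equals $\frac{w_t}2(u-z_t)^2$ up to a constant.

**Theorem 8.** *For all $u_1,\dots,u_T,r\in[-1,1]$, Rule 2 satisfies*
$$\Big|\frac{U_T}T\Big|\le|r|+\frac1T\sum_{t=1}^T\big(q_t(u_t)-q_t(r)\big)+\frac7{4T}.$$
*For the unweighted variant $w_t=T^{-1/2}$, $s_t=\operatorname{clip}(T^{-1/2}U_{t-1})$, the same holds with last term $T^{-1/2}$.*

*Proof.* First, for $|r|\le1$,
$$q_t(r)\le|r|\Big(|s_t|+\frac{1-s_t^2}2\Big)=|r|\Big(1-\frac{(1-|s_t|)^2}2\Big)\le|r|.$$

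Let $\eta=2/5$ and $\Psi(U)=\eta^{-1}\log\cosh(\eta U)$. Then $\Psi'(U_{t-1})=s_t$ and $\Psi''(U_{t-1})=\eta w_t$. Since $\cosh(a+b)\ge e^{-|b|}\cosh a$, for $|u|\le1$ we have
$$\Psi''(U_{t-1}+u)\le\eta e^{2\eta}w_t\le w_t.$$
Taylor's formula yields $\Psi(U_t)\le\Psi(U_{t-1})+q_t(u_t)$. Finally, $\Psi(0)=0$ and $\Psi(U)\ge|U|-\eta^{-1}\log2\ge|U|-7/4$. Summing over $t$ proves the first claim.

For the variant, let $\eta=T^{-1/2}$ and let $\Psi$ be the primitive of $U\mapsto\operatorname{clip}(\eta U)$ that vanishes at $0$. Its derivative is $\eta$-Lipschitz, so again $\Psi(U_t)\le\Psi(U_{t-1})+q_t(u_t)$. We conclude with $\Psi(U)\ge|U|-1/(2\eta)$ and $q_t(r)\le|r|+\eta/2$. ∎

## B Construction of hard classes

### B.1 Setting

The inputs are $X_i=i$, so functions are vectors of $\mathbb R^n$, and $nC(f)=\sum_i|f(i)-Y_i|$. A vector defined on a subset of the indices is extended by zero. Every construction contains a block $I$ on which the labels and all members of the class equal $1$. This block penalizes linear combinations whose coefficients do not sum to one.

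We use a standard rounding fact, as in Beck and Fiala (1981).

**Lemma 9.** *Let $J$ be a finite set, $p\in[0,1]$ and $h_1,\dots,h_L\in\mathbb R^J$. There is $e\in[0,1]^J$, with at most $L$ coordinates outside $\{0,1\}$, such that $e-p\mathbf 1_J$ is orthogonal to $h_1,\dots,h_L$. There is also $\xi\in[-1,1]^J$, with at most $L$ coordinates outside $\{-1,1\}$, that is orthogonal to $h_1,\dots,h_L$.*

*Proof.* The points of the cube that satisfy the $L$ equations form a polytope containing $p\mathbf 1_J$. At a vertex $e$, at least $|J|-L$ constraints of the cube are active. For the second claim, take $p=1/2$ and $\xi=2e-\mathbf 1_J$. ∎

### B.2 Convex classes

Let $N=T+1$. Given vectors $c,\alpha_0,\beta_0,\dots,\alpha_T,\beta_T$, define for $\theta=(\theta_0,\dots,\theta_N)$
$$f_\theta=\theta_0c+\sum_{j=0}^T(\theta_{j+1}\alpha_j+\theta_j\beta_j),\qquad\mathcal F=\{f_\theta:\theta_0=1,\ \theta_1,\dots,\theta_N\in[0,1]\}.$$
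Let $f^\star=f_{(1,\dots,1)}$.

The vectors $c,\alpha_0,\beta_0$ are fixed in advance. The vectors $\alpha_t$ and then $\beta_t$ are created after the query $(W_t,Z_t)$ is received. The answer $g_t$ minimizes the criterion over the members of $\mathcal F$ with $\theta_j=0$ for all $j>t$. This involves only vectors that already exist. Write $\langle f,h\rangle_t=\sum_iW_{t,i}f(i)h(i)$.

**Lemma 10.** *Suppose that, for every $t$, the vectors $\alpha_j$ $(j\ge t)$ and $\beta_j$ $(j>t)$ are $\langle\cdot,\cdot\rangle_t$-orthogonal to*
$$Z_t,\ c,\ \alpha_0,\dots,\alpha_{t-1},\ \beta_0,\dots,\beta_t.$$
*Then each $g_t$ is an exact fit over $\mathcal F$, and the output is $f_\theta$ for some real vector $\theta$ with $\theta_N=0$.*

*Proof.* Set $\beta_N=0$. For $j>t$, the partial derivative of the criterion in $\theta_j$ at $g_t$ is $2\langle g_t-Z_t,\alpha_{j-1}+\beta_j\rangle_t=0$. The optimality conditions in the other coordinates hold by the choice of $g_t$. As the criterion is convex, $g_t$ is a global minimizer. The last claim holds because $f_\theta$ is linear in $\theta$ and every answer has $\theta_N=0$. ∎

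**Proposition 11** (unweighted fits). *An excess risk of at least $1/(4T+6)$ can be forced with a convex class with values in $[-2,2]$.*

*Proof.* Take disjoint blocks $I,I_0,J_0,\dots,I_T,J_T$, each of size $m=4N$. The labels are $1$ on $I$, $2$ on each $I_j$ and $0$ on each $J_j$. Let $c=\mathbf 1_I$.

By Lemma 9, choose $\xi_j\in[-1,1]^m$ orthogonal to the constant vector and to the restrictions of $Z_1,\dots,Z_j$ to $I_j$ and to $J_j$. There are at most $2N$ constraints, so $\|\xi_j\|_1\ge m/2$. On $(I_j,J_j)$, set $\alpha_j=(\xi_j,\xi_j)$ and $\beta_j=(\xi_j,-\xi_j)$. The vector $c$ and all the $\alpha_j,\beta_j$ are mutually orthogonal, so Lemma 10 applies.

On $I_j$, the vector $f_\theta$ sums to zero. Its total loss there is therefore at least $2m$, with equality for $f^\star$. On $J_j$, its total loss is $|\theta_{j+1}-\theta_j|\,\|\xi_j\|_1$, which vanishes for $f^\star$. Hence, when $\theta_N=0$,
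$$n\big(C(f_\theta)-C(f^\star)\big)\ge m|1-\theta_0|+\frac m2|\theta_0|\ge\frac m2.$$
The result follows from $n=(2T+3)m$. ∎

**Proposition 12** (weighted fits). *An excess risk of at least $1/(16(T+1)^2)$ can be forced with a convex class with values in $[-1,3]$.*

*Proof.* Let $p=1/(2N^2)$, $L=2N^2$ and $m=80N^4$, so that $L=pm/20$ and $Np\le1/4$. Take two blocks $I$ and $J$ of size $m$, with labels $1$ and $0$ respectively. Let $c=\mathbf 1_I+Np\,\mathbf 1_J$.

*Construction.* We require each new vector to sum to zero. For every query $t$ received so far, we also require it to be $\langle\cdot,\cdot\rangle_t$-orthogonal to $Z_t$, to $c$ and to all the vectors created before it. This makes at most $1+T(2N+2)\le L$ linear constraints, and it implies the hypothesis of Lemma 10.

Start from $J_0=J$. At step $j=0,\dots,T$, Lemma 9 provides two vectors that meet these requirements:

- $\alpha_j=e_j-p\mathbf 1_{J_j}$, where $e_j\in[0,1]^{J_j}$ has at most $L$ fractional coordinates;
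- $\beta_j\in[-1,1]^{E_j}$, where $E_j=\{i:e_j(i)=1\}$, with at most $L$ coordinates outside $\{-1,1\}$.

We then set $J_{j+1}=J_j\setminus\operatorname{supp}(e_j)$. The supports of the $e_j$ are disjoint, so the class has values in $[-1,3]$.

*Sizes.* The coordinates of $e_j$ sum to $p|J_j|$, so its support has at most $pm+L=1.05\,pm$ elements. It follows that
$$|J_j|\ge m-1.05\,Npm\ge0.7\,m,\qquad|E_j|\ge p|J_j|-L\ge0.65\,pm.$$
Since $\beta_j$ sums to zero, it equals $-1$ on at least $|E_j|/2-L\ge pm/4$ indices.

*Risk of $f^\star$.* Every $f_\theta$ sums to $\theta_0Npm$ over $J$. We have $e_j+\beta_j\ge0$ and $\sum_jp\mathbf 1_{J_j}\le Np$, so $f^\star\ge0$ on $J$. Hence $nC(f^\star)=Npm$.

*Risk of the output.* Let $\theta_N=0$. Using $|x|=x+2\max(-x,0)$ on $J$, we get
$$n\big(C(f_\theta)-C(f^\star)\big)\ge(1-Np)\,m\,|1-\theta_0|+2\sum_{i\in J}\max(-f_\theta(i),0). \tag{9}$$
At an index where $\beta_j=-1$, the value of $-f_\theta$ is
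$$d_j=\theta_j-\theta_{j+1}+p(\theta_1+\dots+\theta_{j+1})-Np\,\theta_0.$$
Suppose that $\theta_0>0$, and let $l\le T$ be the first index with $\theta_{l+1}\le0$. Then $\theta_1,\dots,\theta_l$ are positive, so
$$\sum_{j=0}^ld_j\ge\theta_0-(1-p)\theta_{l+1}-N^2p\,\theta_0\ge\frac{\theta_0}2.$$
The sets $E_j$ are disjoint. Whatever the sign of $\theta_0$, the right-hand side of (9) is therefore at least
$$\frac m2|1-\theta_0|+\frac{pm}4\max(\theta_0,0)\ge\frac{pm}4.$$
Dividing by $n=2m$ gives $p/8=1/(16N^2)$. ∎

### B.3 Arbitrary classes

Let $J$ be a block whose size $m$ is a multiple of $\binom{2T}T$. Choose $\xi_1,\dots,\xi_{2T}\in\{-1,1\}^J$ so that, as $i$ ranges over $J$, the vector $(\xi_1(i),\dots,\xi_{2T}(i))$ runs equally often through all sign vectors with zero sum.

**Lemma 13.** *If $b\in\mathbb R$ and $\theta\in\mathbb R^{2T}$ has at most $T$ non-zero coordinates, then*
$$\frac1m\sum_{i\in J}\Big|b+\sum_j\theta_j\xi_j(i)\Big|\ge\frac{\|\theta\|_1}{\sqrt{8T}}.$$

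*Proof.* The left-hand side is convex and even in $b$, so we may take $b=0$. A uniform zero-sum sign vector can be drawn by choosing a uniform perfect matching of $\{1,\dots,2T\}$ and giving opposite random signs to the two ends of each pair.

Khinchin's inequality (Szarek, 1976) states that $\mathbb E|\sum_l\epsilon_lx_l|\ge\|x\|_2/\sqrt2$ for independent uniform signs $\epsilon_l$. Given the matching, the expected absolute value is thus at least
$$\frac1{\sqrt{2T}}\sum_{\{j,j'\}}|\theta_j-\theta_{j'}|,$$
where the sum is over the $T$ pairs. Each non-zero coordinate is matched to a zero coordinate with probability at least $1/2$. So this sum has expectation at least $\|\theta\|_1/2$. ∎

In the next two proofs, the procedure is first run on a class $\mathcal F_0$. We then add a function $f^\star$ that does not beat the given answer on any query. All answers remain exact for $\mathcal F=\mathcal F_0\cup\{f^\star\}$.

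**Proposition 14** (unweighted fits). *An excess risk of at least $1/(4\sqrt{8T})$ can be forced with a class with values in $[-1,1]$.*

*Proof.* Take $m\ge T+1$ and blocks $I,I',J$ of sizes $m,2m,m$, with labels $1,1,0$. Let $\mathcal F_0$ consist of the vectors $h_j=\mathbf 1_I+\xi_j$.

After the run, use Lemma 9 to choose $\xi_0\in[-1,1]^{I'}$ that sums to zero, is orthogonal to all $T$ targets, and satisfies $\|\xi_0\|_2^2\ge m$. Let $f^\star=\mathbf 1_I+\xi_0$. For every $t$,
$$\|f^\star-Z_t\|_2^2\ge\|\mathbf 1_I-Z_t\|_2^2+m=\frac1{2T}\sum_{j=1}^{2T}\|h_j-Z_t\|_2^2.$$
The answers therefore remain exact.

The output is $\sum_j\theta_jh_j$, with at most $T$ non-zero coefficients. Let $\bar\theta=\sum_j\theta_j$. Both the output and $f^\star$ have total loss $2m$ on $I'$, and $f^\star$ has no loss elsewhere. By Lemma 13, $n$ times the excess risk is at least
$$m|1-\bar\theta|+\frac{m|\bar\theta|}{\sqrt{8T}}\ge\frac m{\sqrt{8T}}.$$
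The result follows from $n=4m$. ∎

**Proposition 15** (weighted fits). *An excess risk of at least $1/(128T)$ can be forced with a class with values in $[-1,1]$.*

*Proof.* Let $p=1/(64T)$, $\sigma=\sqrt{p(1-p)}$ and $K=T(T+1)$. Choose $m$ such that $KT\le pm/4$. Take blocks $I$ and $J$ of size $m$, with labels $1$ and $0$, and set
$$h_j=\mathbf 1_I+p\mathbf 1_J+\sigma\xi_j.$$
Let $\mathcal F_0$ be the set of vectors of $[-1,1]^n$ obtained from some $h_j$ by changing at most $K$ coordinates in $J$. Run the procedure on this compact class.

*Notation for the queries.* On vectors equal to $1$ on $I$, the criterion of query $t$ is, up to a constant, $\sum_{i\in J}\psi_{t,i}(f(i))$. Here each $\psi_{t,i}$ is a polynomial of degree at most two, normalized to have minimum $0$ on $[-1,1]$. Let $b_{t,i}$ be its maximum on $[-1,1]$.

For $t=1,\dots,T$ in turn, let $B_t$ consist of $T+1$ indices with the largest $b_{t,i}$ in $J\setminus(B_1\cup\dots\cup B_{t-1})$. Let $J'$ be the rest of $J$, so that $|J\setminus J'|=K$, and define
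$$Q_t=\sum_{i\in J'}\big((1-p)\,\psi_{t,i}(0)+p\,\psi_{t,i}(1)\big).$$

*Value of the answers.* A Bernoulli variable with parameter $p$ has the same first two moments as a uniform choice between $p-\sigma$ and $p+\sigma$. Hence $Q_t$ is the average over $j$ of $\sum_{i\in J'}\psi_{t,i}(h_j(i))$. The $K$ other coordinates can be changed at will, so the criterion at the answer $g_t$ is at most $Q_t$.

*Construction of $f^\star$.* By Lemma 9, there is $e\in[0,1]^{J'}$, with at most $T+1$ fractional coordinates, such that $\sum_ie(i)=p|J'|$ and
$$\sum_{i\in J'}\big((1-e(i))\,\psi_{t,i}(0)+e(i)\,\psi_{t,i}(1)\big)=Q_t\qquad\text{for all }t.$$
Let $f^\star$ equal $1$ on $I$, $\lfloor e\rfloor$ on $J'$, and a maximizer of $\psi_{t,i}$ over $[-1,1]$ at each $i\in B_t$.

Rounding a fractional coordinate $i$ lowers the sum above by at most $b_{t,i}$. By the choice of $B_t$, the total decrease is at most $\sum_{i\in B_t}b_{t,i}$, which is the contribution of $B_t$ to the criterion at $f^\star$. The criterion at $f^\star$ is therefore at least $Q_t$, and the answers remain exact. Moreover,
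$$nC(f^\star)\le pm+K\le1.25\,pm.$$

*Risk of the output.* Outside at most $KT$ indices of $J$, the output equals $\sum_j\theta_jh_j$ for some $\theta$ with at most $T$ non-zero coordinates. Each coordinate of this combination is at most $\|\theta\|_1$ in absolute value. Also, $\sigma/\sqrt{8T}=p\sqrt{8(1-p)}\ge2.8\,p$. With $\bar\theta=\sum_j\theta_j$, Lemma 13 gives
$$nC(f_T)\ge m|1-\bar\theta|+(2.8\,pm-KT)\,\|\theta\|_1\ge m|1-\bar\theta|+2.5\,pm\,|\bar\theta|\ge2.5\,pm.$$
Since $n=2m$, the excess risk is at least $p/2=1/(128T)$. ∎

## C Implementation details

### C.1 Pseudo-labels

Let $[\underline u,\overline u]$ be the interval in (A). The measures of Section 3.1 are given below in the original units, with $G=1$ for the three named losses. An atom that falls outside the interval is moved to the nearest endpoint.

- **Absolute loss:** $\mu_i=\delta_{Y_i}$.
- **Pinball loss of level $\tau$:** $\mu_i=\frac{1-\tau}2\delta_{\underline u}+\frac12\delta_{Y_i}+\frac\tau2\delta_{\overline u}$.
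- **Hinge loss:** $\mu_i=\frac12(\delta_1+\delta_{\overline u})$ if $Y_i=1$, and $\mu_i=\frac12(\delta_{\underline u}+\delta_{-1})$ if $Y_i=-1$.
- **Other losses:** round the pseudo-label to a grid of mesh $D/T^2$. This makes $\mu_i$ finitely supported and adds at most $GD/T^2$ to the excess risk.

### C.2 Computing Rule 1

Fix $w$. By (6), $H_t$ is affine along the direction $(1,w)$ on each half of the square, $r\ge0$ and $r\le0$. Its maximum is therefore attained on an edge of one of these two rectangles, where it is a concave quadratic in one variable. It can be computed with a constant number of operations.

This maximum is convex and $a_tM_t^2$-Lipschitz in $w$ on $[1/M_t,M_t]$. A ternary search minimizes it within an additive error of $1$ in $O(\log(t+1))$ evaluations. Such an error adds $1$ to the bound of Lemma 5, which replaces the constant $21/2$ of Theorem 1 by $27/2$.
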